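# The Cost of Individual Guarantees in Ranking and Selection with Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking and selection with covariates uses offline simulation to build a policy that chooses one of $k$ alternatives for each individual. We determine how many samples are needed, over all sequential procedures and all designs, if the choice must be within $\delta$ of the best with probability $1-\alpha$ at each value of the covariates. Consider linear models with $d$ coefficients, including the intercept, on a convex region. For $d\le 3$, the minimal sample size has order $k$, as it does without covariates. For $d\ge4$, linear growth is impossible, and the order is $k\log\log k$. For $d\ge5$, we also find the exact constant. On a hyperrectangle with error variance $\sigma^2$, the minimal sample size is then asymptotic to $2(1-\alpha)(d-1)\sigma^2\delta^{-2}k\log\log k$. The upper bounds come from a procedure that audits its preliminary estimates at random and gives each alternative its own design. The lower bounds come from configurations in which nearly every alternative is the only correct choice for some individual.

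## 1. Introduction

Ranking and selection (R&S) uses simulation to choose the best of $k$ alternatives. When the decision concerns a particular patient or customer, the best alternative depends on that person's covariates, and the experiment must produce a policy. Shen, Hong, and Zhang (2021), hereafter SHZ, gave this problem its frequentist formulation under the name *ranking and selection with covariates* (R&S-C). They model each mean performance as a linear function and introduce two versions of the probability of correct selection (PCS). The first, $\mathrm{PCS}_{\mathrm E}$, averages over a known population. The second, $\mathrm{PCS}_{\min}$, is the minimum over all covariate values. We study the second, which is the guarantee that can be given to each individual.

The procedures of SHZ simulate all alternatives on one fixed design, with sample sizes that depend only on estimated variances. SHZ leave open whether sequential sampling helps (their §4), and how the design and the sample sizes should be optimized jointly (their §3.1). Both are parts of one question: what is the smallest number of samples with which any procedure can deliver the guarantee?

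Without covariates, the answer has order $k$, and this growth rate has become the standard of efficiency for large-scale R&S. It can be attained by discarding most alternatives early. With covariates, every alternative may be the best for somebody, so it is unclear whether that standard can be met. We show that it can be met with two nonconstant covariates and cannot be met with three or more.

### 1.1. Main Contributions

First, we determine the order of the minimal sample size in every fixed dimension. It is $k$ for $d\le3$ and $k\log\log k$ for $d\ge4$. These orders also hold for unknown, heteroscedastic variances. Procedures whose sample sizes ignore the means need order $k\log k$, so sequential sampling helps in every dimension.

Second, for $d\ge5$ and a known common variance, we solve the joint design and allocation problem to first order as $k\to\infty$. The leading constant is the value of a design problem on hyperplane sections of the covariate region. For a hyperrectangle this value is $d-1$, whereas the G-optimal extreme design of SHZ has value $d$.

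Third, we construct asymptotically least favorable configurations for the problem itself. They consist of many overlapping slippage configurations and come from incidence geometry.

### 1.2. Related Literature

The indifference-zone formulation goes back to Bechhofer (1954). Linear sample size without covariates is attained by median elimination (Even-Dar et al. 2006) and by knockout tournaments (Zhong and Hong 2022). Mannor and Tsitsiklis (2004) prove a matching lower bound, and Li et al. (2023) study when greedy procedures attain the linear rate.

For R&S-C, Li et al. (2018) extend SHZ to high-dimensional and nonlinear models. Du et al. (2024) and Cakmak et al. (2022) optimize the large-deviations rate of the PCS on a fixed problem with finitely many covariate values. Ding et al. (2026) give stopping rules that are valid under general sampling schemes. In the bandit literature, Scarlett et al. (2019) study best-arm identification in overlapping groups. Brunskill et al. (2026) bound the average regret of a policy, up to logarithmic factors, when contexts can be chosen. To our knowledge, none of these works determines the growth in $k$ of the cost of an individual guarantee.

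Several of our tools are borrowed. The screening step uses the sampling idea behind $\varepsilon$-nets (Haussler and Welzl 1987), a counting bound of Clarkson and Shor (1989), and a halving schedule similar to that of Varadarajan (2010). The threshold between dimensions three and four parallels the one for $\varepsilon$-nets of half-spaces (Matoušek et al. 1990, Pach and Tardos 2013). The change of measure is in the style of Lai and Robbins (1985). Our construction for $d\ge5$ is in the spirit of deformed products (Amenta and Ziegler 1999), and for $d=4$ we use a polytope of Ziegler (2004).

We formulate the problem in §2 and state the main theorem in §3. The procedure is developed in §4, the lower bounds follow in §5, and §6 concludes. Proofs are in the e-companion.

## 2. Problem Formulation

Write $[n]=\{1,\dots,n\}$, and let $k\ge3$ and $d\ge2$.

**Assumption 1.** The covariate region is $\Theta=\{1\}\times\Omega$, where $\Omega\subset\mathbb R^{d-1}$ is compact and convex with nonempty interior. Simulating alternative $i\in[k]$ at $x\in\Theta$ returns $\mu_i(x)=x^\top\beta_i$ plus an independent $\mathcal N(0,\sigma^2)$ error. The vectors $\beta_i\in\mathbb R^d$ are unknown and unrestricted, and $\sigma>0$ is known.

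Interiors and balls in $\Theta$ are relative to $\{x_1=1\}$. Put $\mu^*(x)=\max_i\mu_i(x)$ and $\|f\|=\max_{x\in\Theta}|f(x)|$.

A *procedure* chooses pairs $(i_t,x_t)\in[k]\times\Theta$ one at a time, using earlier observations and auxiliary randomness. It stops after $N$ observations and returns a policy $\hat i:\Theta\to[k]$. Fix $\delta>0$ and $\alpha\in(0,1)$. The procedure is *valid* if $\mathrm{PCS}_{\min}\ge1-\alpha$ under every configuration, that is,
$$
\mathbb P_\beta\{\mu^*(x)-\mu_{\hat i(x)}(x)<\delta\}\ge1-\alpha\qquad\text{for all }\beta\text{ and all }x\in\Theta .
$$
We study
$$
N^*(k)=\inf_{\text{valid procedures}}\ \sup_\beta\ \mathbb E_\beta N
$$
as $k\to\infty$, with $\Theta,\alpha,\delta,\sigma$ fixed.

**Remark 1.** Validity is equivalent to $\mathrm{PCS}_{\mathrm E}\ge1-\alpha$ for every population on $\Theta$. It does not require the policy to be correct at all $x$ simultaneously.

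## 3. Experimental Design and the Minimal Sample Size

### 3.1. The Design Constant

A *design* is a finitely supported probability measure $\xi$ on $\Theta$ for which $M(\xi)=\sum_x\xi(x)xx^\top$ is nonsingular. By Carathéodory's theorem, each such matrix arises from a design with at most $d^2$ points. For nonempty $S\subset\Theta$, let
$$
g(S)=\inf_\xi\ \sup_{x\in S}\ x^\top M(\xi)^{-1}x .
$$
The theorem of Kiefer and Wolfowitz (1960) says that when the design region and the prediction region are the same compact set, this minimax value equals the dimension of its linear span. Thus $g(\Theta)=d$.

A *section* is a set $\Theta\cap H$, where $H$ is a linear hyperplane meeting the interior of $\Theta$. Define
$$
\kappa=\sup\{g(S):S\text{ is a section}\}.
$$
The next lemma evaluates $\kappa$ and gives the two properties used in the upper and lower bounds. It is proved in §EC.1.

**Lemma 1.**

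(i) *We have $1\le\kappa\le d-1$, with $\kappa=d-1$ if $\Omega$ is a hyperrectangle or an ellipsoid.*

(ii) *For every $\epsilon>0$, there is a finite nonempty $\mathcal Y\subset\Theta$ such that $g(S)<(1+\epsilon)\kappa$ for every nonempty convex $S\subset\Theta\setminus\mathcal Y$.*

(iii) *For every $\kappa'\in(0,\kappa)$, there are interior points $z_1,\dots,z_L$ of $\Theta$ that lie in one section and are the vertices of their convex hull, a probability vector $\lambda$, and vectors $\theta_a$ with $z_a^\top\theta_a>1$, such that*
$$
\sum_{a=1}^L\lambda_a(x^\top\theta_a)^2\le1/\kappa'\qquad\text{for all }x\in\Theta. \tag{1}
$$

### 3.2. The Main Theorem

**Theorem 1.** *Suppose that Assumption 1 holds.*

(i) *If $d\le3$, then $(1-\alpha)k-1\le N^*(k)\le Ck$, with $C$ independent of $k$.*

(ii) *If $d=4$, then*
$$
1-\alpha\ \le\ \liminf_{k\to\infty}\frac{\delta^2N^*(k)}{\sigma^2k\log\log k}\ \le\ \limsup_{k\to\infty}\frac{\delta^2N^*(k)}{\sigma^2k\log\log k}\ \le\ 2(1-\alpha)\kappa .
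$$

(iii) *If $d\ge5$, then*
$$
\lim_{k\to\infty}\frac{\delta^2N^*(k)}{\sigma^2k\log\log k}=2(1-\alpha)\kappa .
$$

The theorem follows from Theorems 2–4 below; see §EC.7.

## 4. A Sequential Procedure

Choosing among $m$ alternatives in one stage costs order $\log m$ samples for each. We therefore spend $O(k)$ samples to give every individual a shortlist, of length about $\log k$ in general and essentially bounded when $d\le3$. One final experiment then serves all the shortlists.

### 4.1. Screening by Random Audits

A *$(\Delta,\gamma)$-pilot* of alternative $i$ is a linear function $\tilde\mu_i$, computed from fresh samples, with $\mathbb P\{\|\tilde\mu_i-\mu_i\|>\Delta\}\le\gamma$. To obtain one, fix $d$ points of $\Theta$ with maximal absolute determinant. By Cramer's rule, each $x\in\Theta$ is a combination of these points with coefficients in $[-1,1]$ (Awerbuch and Kleinberg 2008). It suffices to estimate the mean at each point within $\Delta/d$ and interpolate. This takes $d\lceil2d^2\sigma^2\Delta^{-2}\log(2d/\gamma)\rceil$ samples.

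Given pilots for a set $U$ of alternatives, a *top set* of $U$ is a set $\{i\in U:\tilde\mu_i(x)>y\}$ with $x\in\Theta$ and $y\in\mathbb R$. Top sets are cut from $|U|$ points of $\mathbb R^d$ by open half-spaces. The number of nonempty top sets with at most $n$ elements is therefore at most $|U|\varphi(n)$, where
$$
\varphi(n)=c_*n^2\quad(d\le3),\qquad \varphi(n)=k^d\quad(d\ge4),
$$
and $c_*\ge1$ is an absolute constant. The second case follows from Sauer's lemma. The first is the theorem of Clarkson and Shor (1989) that half-spaces cut $O(pn^2)$ subsets of size at most $n$ from $p$ points in $\mathbb R^3$. General position is not needed, because strict separations survive small perturbations.

For $\gamma\le1/2$, let $m=m(\gamma)$ be the smallest power of two with
$$
\sum_{s\in\{m,2m,4m,\dots\}}2s\,\varphi(2s)\,e^{-\sqrt{ms}/20}\le\gamma. \tag{2}
$$
The sum is $O(m^3e^{-m/20})$ for $d\le3$ and $O(k^dme^{-m/20})$ otherwise. Hence $m=O(\log(1/\gamma))$ for $d\le3$, and $m=O(\log(k/\gamma))$ in general.

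The following subroutine looks for large groups of alternatives that rank highly somewhere because their pilots are wrong.

**Subroutine Screen$(V,\Delta,\gamma)$.** Take a $(\Delta,\gamma)$-pilot $\tilde\mu_i$ of every $i\in V$, and set $W=\emptyset$. For each power of two $s$ with $m\le s<k$, in decreasing order, perform one round:

1. Set $U=V\setminus W$. Independently audit each $i\in U$ with probability $\sqrt{m/s}$, by taking a new $(\Delta,1/64)$-pilot $\mu_i'$. Call $i$ *confirmed* in this round if it is audited and $\|\mu_i'-\tilde\mu_i\|\le2\Delta$.
2. Call a top set of $U$, formed from the $\tilde\mu_i$, *suspect* if it has at most $2s$ elements and fewer than $\sqrt{ms}/4$ confirmed elements.
3. While some suspect set $T$ has $|T\setminus W|>s$, replace $W$ by $W\cup T$.

Return $W$ and the pilots $\tilde\mu_i$.

The set $W$ is small, and removing it makes short lists reliable. We prove this in §EC.2.

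**Lemma 2.** *The expected number of audits is at most $4|V|$, and $\mathbb E|W|\le3\gamma|V|$. Fix $x\in\Theta$ and $j\in V$. With probability at least $1-2\gamma$, there is $j'\in V$ such that*
$$
\mu_{j'}(x)\ge\mu_j(x)-4\Delta,\qquad\|\tilde\mu_{j'}-\mu_{j'}\|\le3\Delta,
$$
*and either $j'\in W$ or $\tilde\mu_{j'}(x)$ is among the $m+1$ largest pilot values at $x$ in $V\setminus W$.*

### 4.2. The Procedure and Statistical Validity

**Procedure AS (audit and select).**

**Setup:** Choose $\epsilon\in(0,\alpha/14]$ and take $\mathcal Y$ from Lemma 1(ii). For $r\ge1$, put
$$
\Delta_r=\epsilon\delta2^{-r},\qquad \gamma_r=\frac{\epsilon2^{-r}}{|\mathcal Y|+1},\qquad m_r=m(\gamma_r),\qquad p_r=\frac{\gamma_r}{m_r+1}.
$$
Form $V_1$ by retaining each alternative independently with probability $1-\alpha+5\epsilon$. If $V_1$ is empty, always select alternative 1.

**Screening:** For $r=1,2,\dots$, while $V_r\ne\emptyset$, run Screen$(V_r,\Delta_r,\gamma_r)$ and call the returned set $V_{r+1}$. Put $K_r=V_r\setminus V_{r+1}$. For $i\in K_r$, let $\tilde\mu_i$ be its pilot from run $r$. The *shortlist* $\mathcal T(x)$ contains, for each $r$, the $m_r+1$ members of $K_r$ with the largest $\tilde\mu_i(x)$, or all of $K_r$ if it has fewer members.

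**Localization:** Call the members of $\bigcup_{y\in\mathcal Y}\mathcal T(y)$ *anchors*. Take an $(\epsilon\delta,p_r)$-pilot $\bar\mu_j$ of each anchor $j\in K_r$, and let $F$ be the pointwise maximum of these pilots. For $i\in V_1$, define the convex set
$$
S_i=\{x\in\Theta:\tilde\mu_i(x)>F(x)+7\epsilon\delta\}.
$$
Call $i$ *thin* if $S_i$ is nonempty and disjoint from $\mathcal Y$.

**Final Sampling:** For each thin $i\in K_r$, use Lemma 1(ii) to choose a design $\xi_i$, with at most $d^2$ points, such that $x^\top M(\xi_i)^{-1}x\le(1+\epsilon)\kappa$ on $S_i$. Take $\lceil n_r\xi_i(z)\rceil$ fresh samples at each design point $z$, where
$$
n_r=\frac{2(1+\epsilon)\kappa\sigma^2}{\delta^2}\left[\frac{\log(1/p_r)}{(1-13\epsilon)^2}+\frac{\log(1/\epsilon)}{\epsilon^2}\right].
$$
Let $\hat\mu_i$ be the least-squares fit to these samples.

**Selection:** At $x$, give each anchor $j$ the score $\bar\mu_j(x)$. Give each thin $i\in\mathcal T(x)$ with $x\in S_i$ the score $\hat\mu_i(x)$. Select the alternative holding the highest score.

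All unspecified choices are made by fixed measurable rules. The next theorem is proved in §EC.3.

**Theorem 2.** *Under Assumption 1, Procedure AS is valid for every $k$. There is a constant $C$, independent of $k$ and $\beta$, such that $\mathbb E_\beta N\le Ck$ if $d\le3$, and for every $d$,*
$$
\mathbb E_\beta N\le\frac{(1+\epsilon)(1-\alpha+5\epsilon)}{(1-13\epsilon)^2}\cdot\frac{2\kappa\sigma^2}{\delta^2}\,k\log\log k+Ck .
$$

**Remark 2.** An alternative needs an accurate estimate only where it appears to beat every anchor. That region is convex and avoids a fine net, so it lies close to a hyperplane. This is why $\kappa$ replaces the G-optimal value $d$.

### 4.3. Handling Unknown and Heteroscedastic Variances

The two-stage estimator of Stein (1945) supplies pilots when the variances are unknown. This gives the following result, proved in §EC.4.

**Corollary 1.** *Replace $\sigma^2$ in Assumption 1 by unknown variances $\sigma_i^2(x)\in(0,\bar\sigma^2]$. The minimal worst-case expected sample size still has order $k$ for $d\le3$ and order $k\log\log k$ for $d\ge4$. These orders are attained without knowledge of $\bar\sigma$.*

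## 5. Least Favorable Configurations

Suppose that $m$ alternatives are tied at some $x$, except that one is better by $\delta$. A valid procedure must sample the better one on the order of $\log m$ times. In the generalized slippage configuration of SHZ, only one alternative plays this role. We seek configurations in which almost all of them do.

Fix vectors $\theta_1,\dots,\theta_L$. An *$(m,R)$-tie configuration* consists of vectors $b_1,\dots,b_k\in\mathbb R^d$, a set $J\subset[k]$, and families $\mathcal A_1,\dots,\mathcal A_L$ of $m$-element subsets of $[k]$, called *blocks*, with these properties:

- **(T1)** Two distinct blocks of the same family share at most one alternative.
- **(T2)** Each alternative lies in at most $R$ blocks of each family, and in exactly $R$ if it belongs to $J$.
- **(T3)** For each $A\in\mathcal A_a$, there is $x_A\in\Theta$ with $x_A^\top\theta_a\ge1$ such that $A$ is exactly the set of maximizers of $i\mapsto x_A^\top b_i$.

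Now degrade a small random fraction of the alternatives. If $m$ is much smaller than $\log R$, nearly every intact alternative becomes the only intact member of some block. The next theorem, proved in §EC.5, turns this observation into a lower bound.

**Theorem 3.** *Suppose that Assumption 1 holds, and fix $\lambda,\theta_1,\dots,\theta_L,\kappa'$ satisfying (1). Suppose that for all large $k$ there is an $(m,R)$-tie configuration, with*
$$
|J|/k\to1,\qquad m\to\infty,\qquad(\log R)/m\to\infty. \tag{3}
$$
*Then $\liminf_{k\to\infty} N^*(k)/(k\log m)\ge2(1-\alpha)\kappa'\sigma^2/\delta^2$.*

It remains to realize such ties with linear functions in a fixed dimension. We do so in §EC.6.

**Theorem 4.** *Tie configurations satisfying (3) exist in the following cases:*

(i) *for $d\ge5$ and the vectors of Lemma 1(iii), with $\log m\sim\log\log k$;*

(ii) *for $d=4$, $L=1$, and $\theta_1=(1,0,0,0)^\top$, with $\log m\sim\frac12\log\log k$.*

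**Remark 3.** Suppose that the distribution of each alternative's sample size does not depend on $\beta$, as in both procedures of SHZ. Then validity forces $\mathbb EN\ge(2-o(1))(1-\alpha)\sigma^2\delta^{-2}k\log k$; see the end of §EC.5.

**Remark 4.** In our configurations, the ratio of the coefficients to $\delta$ grows with $k$. The error terms in the proof of Theorem 3 do not depend on $\delta$. The lower bounds therefore also hold for coefficients in a fixed ball, provided $\delta$ is sufficiently small in terms of $k$.

## 6. Conclusions

With at most two nonconstant covariates, a guarantee for each individual costs the same order of simulation as a single selection. With three or more, it costs an additional factor of order $\log\log k$. With four or more, the leading constant is determined by optimal designs for hyperplane sections.

The constant for $d=4$ remains open, as does the constant under unknown variances. Procedure AS is designed to attain the asymptotic bounds. Its linear term has a large constant, and we have not studied its numerical performance.

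---

# E-Companion: Technical Proofs

## EC.1. Proof of Lemma 1

Since $x_1=1$ and $M(\xi)_{11}=1$, the Cauchy–Schwarz inequality gives $g\ge1$. Fix a design $\xi_0$, and write $|x|_\xi=(x^\top M(\xi)^{-1}x)^{1/2}$. For $\xi'=(1-\tau)\xi+\tau\xi_0$,
$$
|x|_{\xi'}\le(1-\tau)^{-1/2}|x'|_\xi+\tau^{-1/2}|x-x'|_{\xi_0}.
$$
Thus $g$ has the following continuity property. For each $\eta>0$ there is $\rho>0$ such that $g(S)\le(1+\eta)g(S')$ whenever every point of $S$ is within $\rho$ of $S'$.

**(i)** The Kiefer–Wolfowitz theorem, applied inside $H$, gives a probability measure $\xi$ on the section with $xx^\top\preceq(d-1)M(\xi)$ for all $x$ in the section. Mixing in an arbitrarily small multiple of $\xi_0$ shows that $\kappa\le d-1$.

The constant $\kappa$ is invariant under affine changes of the covariates. So let $\Omega$ be $[-1,1]^{d-1}$ or the unit ball, and take $H=\{x_d=0\}$. Let $\bar M$ be the leading $(d-1)\times(d-1)$ block of $M(\xi)$. For $x=(\bar x,0)$, we have $x^\top M(\xi)^{-1}x\ge\bar x^\top\bar M^{-1}\bar x$. Setting the last coordinate to zero maps $\Theta$ onto the section, so $\bar M$ comes from a design on the section. By Kiefer–Wolfowitz, the maximum of the right side over the section is at least $d-1$.

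**(ii)** Let $\mathcal Y$ be a finite $\rho$-net of $\Theta$. A convex set $S\subset\Theta\setminus\mathcal Y$ contains no closed ball of radius $\rho$. By John's ellipsoid theorem, $S$ lies within distance $w=(d-1)\rho$ of an affine hyperplane of $\{x_1=1\}$.

Fix a ball in $\Theta$ with center $o$ and radius $r_0$, and take $\rho$ so small that $\tau=w/r_0<1$. Project each $x\in S$ orthogonally to a point $x+n$ of the hyperplane, and then map it to
$$
(1-\tau)(x+n)+\tau o=(1-\tau)x+\tau\bigl(o+(1-\tau)n/\tau\bigr).
$$
Since $|n|\le w$, the images are interior points of $\Theta$. They lie in one hyperplane, hence in a section, and each point has moved by $O(\rho)$. Continuity gives the claim for small $\rho$.

**(iii)** Choose a section with $g>\kappa'$. Approximate it from within by a polytope whose vertices $Z=\{z_1,\dots,z_L\}$ are interior to $\Theta$. By continuity of $g$ and convexity of the quadratic form, we may assume $g(Z)>\kappa'$.

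Let $\mathcal M=\operatorname{conv}\{xx^\top:x\in\Theta\}$. Let $\mathcal C$ be the convex hull of the matrices $\theta\theta^\top$ for which $z_a^\top\theta=1$ for some $a$. For nonsingular $M\in\mathcal M$, choose $a$ with $z_a^\top M^{-1}z_a\ge g(Z)$ and take $\theta=M^{-1}z_a/(z_a^\top M^{-1}z_a)$. This shows that
$$
\inf_{B\in\mathcal C}\operatorname{tr}(BM)\le1/g(Z).
$$
The bound extends to singular $M$, because $(1-\tau)M\preceq(1-\tau)M+\tau M(\xi_0)$.

Since $\mathcal M$ is compact, the minimax theorem gives $B\in\mathcal C$ with $\max_{x\in\Theta}x^\top Bx<1/\kappa'$. Write $B$ as a finite convex combination, and replace the vectors belonging to the same $a$ by their weighted average $\theta_a$. By Jensen's inequality, (1) holds strictly, and $z_a^\top\theta_a=1$. Discard unused indices and scale the $\theta_a$ up slightly. ∎

## EC.2. Proof of Lemma 2

The audit probabilities sum to at most $\sum_{n\ge0}2^{-n/2}<4$, which proves the first claim.

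Condition on the pilots $\tilde\mu_i$. Call $i$ *accurate* if $\|\tilde\mu_i-\mu_i\|\le\Delta$, and *bad* if this norm exceeds $3\Delta$. Consider round $s$, condition on the earlier rounds, and put $\ell=\sqrt{ms}$. Confirmations are independent. An accurate member of $U$ is confirmed with probability at least $63\ell/(64s)$, and a bad one with probability at most $\ell/(64s)$.

Let $Z_T$ count the confirmed members of a set $T\subset U$ with $|T|\le2s$. If all members of $T$ are bad, Chernoff's bound gives
$$
\mathbb P\{Z_T\ge\ell/4\}\le\exp\{(e-1)\ell/32-\ell/4\}\le e^{-\ell/20}. \tag{EC.1}
$$
If $T$ has at least $s/2$ accurate members, it gives
$$
\mathbb P\{Z_T<\ell/4\}\le\exp\{\ell/4-(1-e^{-1})63\ell/128\}\le e^{-\ell/20}. \tag{EC.2}
$$

Each addition to $W$ contributes more than $s$ new elements. If the added set has fewer than $s/2$ accurate members, then more than half of the new elements are not accurate. Over all rounds, such additions contribute at most twice the number of alternatives that are not accurate. Their expected contribution is thus at most $2\gamma|V|$.

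By (EC.2), the expected number of other suspect sets in round $s$ is at most $|V|\varphi(2s)e^{-\ell/20}$. Each adds at most $2s$ elements. By (2), their total expected contribution is at most $\gamma|V|$. Hence $\mathbb E|W|\le3\gamma|V|$.

With probability at least $1-\gamma$, the given alternative $j$ is accurate. In that case, let $j'$ maximize $\tilde\mu_i(x)$ over the alternatives in $V$ that are not bad. Then
$$
\mu_{j'}(x)\ge\tilde\mu_{j'}(x)-3\Delta\ge\tilde\mu_j(x)-3\Delta\ge\mu_j(x)-4\Delta .
$$
The set $O=\{i\in V:\tilde\mu_i(x)>\tilde\mu_{j'}(x)\}$ consists of bad alternatives and is determined before any audit.

Suppose that $|O\setminus W|\le2s$ at the start of round $s$, as is true in the first round. Then $O\cap U$ is a top set of $U$, and by (EC.1) it is suspect with probability at least $1-e^{-\ell/20}$. If it is suspect, the round ends with $|O\setminus W|\le s$. By induction and (2), the final $W$ satisfies $|O\setminus W|\le m$ with probability at least $1-\gamma$. If there are no rounds, this holds because $k\le m$. Pilot values at the fixed $x$ are almost surely distinct, so the last claim follows. ∎

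## EC.3. Proof of Theorem 2

Constants $C$ may depend on $\Theta,\alpha,\delta,\sigma,\epsilon$.

**Sample size.** By Lemma 2, $\mathbb E|V_r|\le k8^{1-r}$. In particular, screening ends almost surely. Run $r$ has conditional expected cost at most $Cr4^r|V_r|$, so screening costs at most $Ck$ in expectation.

The bounds following (2) give $m_r\le Cr\log k$ and
$$
\log(1/p_r)\le\log\log k+Cr .
$$
For $d\le3$, they give $\log(1/p_r)\le Cr$.

The number of anchors in $K_r$ is at most both $|V_r|$ and $|\mathcal Y|(m_r+1)$, and hence at most their geometric mean. The expected cost of localization is therefore at most
$$
C\sum_{r\ge1}(k8^{-r}r\log k)^{1/2}(\log\log k+r)\le Ck .
$$

Final sampling costs at most $\sum_r|K_r|(n_r+d^2)$. We have $\sum_r\mathbb E|K_r|=(1-\alpha+5\epsilon)k$ and $\sum_rr\,\mathbb E|K_r|\le Ck$. Substituting the bounds on $\log(1/p_r)$ proves both estimates of $\mathbb E_\beta N$.

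**Validity.** Fix $x\in\Theta$, condition on a nonempty $V_1$, and put $\mu^\circ=\max_{i\in V_1}\mu_i$.

For a fixed $z\in\Theta$, start with a maximizer at $z$ in $V_1$ and apply Lemma 2 to run 1. If the resulting $j'$ belongs to $V_2$, apply the lemma to $j'$ in run 2, conditionally on the past, and continue in this way. With probability at least $1-2\sum_r\gamma_r$, this produces $j_z\in\mathcal T(z)$ with
$$
\mu_{j_z}(z)\ge\mu^\circ(z)-4\epsilon\delta,\qquad\|\tilde\mu_{j_z}-\mu_{j_z}\|\le2\epsilon\delta. \tag{EC.3}
$$
Thus (EC.3) holds at all $z\in\mathcal Y\cup\{x\}$, except with probability $2\epsilon$. Also, every anchor satisfies $\|\bar\mu_j-\mu_j\|\le\epsilon\delta$, except with probability $\sum_r|\mathcal Y|(m_r+1)p_r\le\epsilon$.

Assume both events, and write $j=j_x$. For $y\in\mathcal Y$, the alternative $j_y$ is an anchor, so $F(y)\ge\mu^\circ(y)-5\epsilon\delta$. Consequently,
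$$
\tilde\mu_j(y)\le\mu^\circ(y)+2\epsilon\delta\le F(y)+7\epsilon\delta ,
$$
and $S_j$ is disjoint from $\mathcal Y$.

Condition on everything before final sampling. For thin $i\in K_r$ with $x\in S_i$, the error $\hat\mu_i(x)-\mu_i(x)$ is centered normal with variance at most $(1+\epsilon)\kappa\sigma^2/n_r$. By the choice of $n_r$, this error is at least $(1-13\epsilon)\delta$ with probability at most $p_r$. It is below $-\epsilon\delta$ with probability at most $\epsilon$.

If $x\in S_j$, then $j$ is thin, and its final score is at least $\mu^\circ(x)-5\epsilon\delta$, except with probability $\epsilon$. If $x\notin S_j$, some anchor has score
$$
F(x)\ge\tilde\mu_j(x)-7\epsilon\delta\ge\mu^\circ(x)-13\epsilon\delta .
$$
In either case, the highest score is at least $\mu^\circ(x)-13\epsilon\delta$.

Except with probability $\sum_r(m_r+1)p_r\le\epsilon$, every score is less than the corresponding true mean plus $(1-13\epsilon)\delta$. For anchor scores, this uses $\epsilon<1/14$. Altogether, the selected alternative has mean greater than $\mu^\circ(x)-\delta$, except with probability $5\epsilon$.

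Finally, a fixed best alternative at $x$ is missing from $V_1$ with probability $\alpha-5\epsilon$. The total error probability is at most $\alpha$. ∎

## EC.4. Proof of Corollary 1

The lower bounds follow from Theorem 1, since the constant variance $\bar\sigma^2$ is a special case.

For the upper bounds, construct a $(\Delta,\gamma)$-pilot as follows. Put $\nu=\lceil\log_2(2d/\gamma)\rceil$. At each of the $d$ interpolation points, take $\nu+1$ samples with sample variance $S^2$, and continue to a total of $\max\{\nu+1,\lceil3\nu d^2S^2/\Delta^2\rceil\}$. Given $S^2$, the overall mean is normal (Stein 1945). Its absolute error exceeds $\Delta/d$ with probability at most
$$
2\,\mathbb E e^{-3\chi_\nu^2/2}=2^{1-\nu}\le\gamma/d .
$$
The expected cost of the pilot is $O((1+\bar\sigma^2/\Delta^2)\log(2d/\gamma))$.

Use these pilots throughout Procedure AS, and let $\hat\mu_i$ be an $(\epsilon\delta,p_r)$-pilot. All probability estimates in §§EC.2–EC.3 remain true. The expected cost is at most $Ck+C\sum_r\mathbb E|K_r|\log(1/p_r)$, which has the stated orders. ∎

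## EC.5. Proof of Theorem 3

Take a valid procedure with finite worst-case expected sample size, and fix $\epsilon\in(0,1)$. All $o(1)$ terms below are uniform over procedures.

Multiply the $b_i$ by a common large constant, so that at each $x_A$ the alternatives outside $A$ trail by at least $\delta+\delta\max_{a,x}|x^\top\theta_a|$. Draw independent labels $\omega_i$, equal to $0$ with probability $1-\epsilon$ and to each $a\in[L]$ with probability $\epsilon/L$. Set
$$
\beta_i=b_i-\delta\theta_{\omega_i},\qquad\theta_0=0 .
$$
Let $\mathbb Q$ be the joint law of the labels and the run of the procedure. Define
$$
D_{i,a}=\frac{\delta^2}{2\sigma^2}\sum_{t\le N:\,i_t=i}(x_t^\top\theta_a)^2,\qquad D_0=(1-\epsilon)\log m .
$$

**Step 1: One block.** Fix $a$, a block $A\in\mathcal A_a$, and $i\in A$. Let $\mathbb Q_A$ be $\mathbb Q$ conditioned on all labels in $A$ being $a$. Let $\mathbb Q_{A,i}$ be $\mathbb Q$ conditioned on $\omega_i=0$ and all other labels in $A$ being $a$. Under $\mathbb Q_{A,i}$, property (T3) makes $i$ the only correct selection at $x_A$. Hence $E_{A,i}=\{\hat i(x_A)=i\}$ has probability at least $1-\alpha$.

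For fixed labels outside $A$, the two configurations differ only in $\beta_i$. The log-likelihood ratio of the data is $D_{i,a}+Z$, where
$$
Z=\frac{\delta}{\sigma^2}\sum_{t\le N:\,i_t=i}(x_t^\top\theta_a)\varepsilon_t
$$
and the $\varepsilon_t$ are the simulation errors under $\mathbb Q_{A,i}$. By optional stopping for nonnegative martingales, $\exp(uZ-u^2D_{i,a})$ has mean at most one under $\mathbb Q_{A,i}$. Taking $u=\epsilon/4$ gives
$$
\mathbb Q_{A,i}\{Z>(\epsilon/2)\log m,\ D_{i,a}\le D_0\}\le m^{-\epsilon^2/16}.
$$
On the rest of $\{D_{i,a}\le D_0\}$, the likelihood ratio is at most $m^{1-\epsilon/2}$. Therefore
$$
\mathbb Q_{A,i}\{D_{i,a}>D_0\}\ge1-\alpha-m^{-\epsilon^2/16}-m^{1-\epsilon/2}\,\mathbb Q_A(E_{A,i}). \tag{EC.4}
$$

**Step 2: Averaging over blocks.** For $i\in J$, let $\bar{\mathbb Q}_i$ be the average of $\mathbb Q_{A,i}$ over the $R$ blocks $A\in\mathcal A_a$ containing $i$. We have $\sum_{i\in A}\mathbb Q_A(E_{A,i})\le1$, and (T2) gives $|\mathcal A_a|\le kR/m$. Summing (EC.4) yields
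$$
\sum_{i\in J}\bar{\mathbb Q}_i\{D_{i,a}>D_0\}\ge|J|\bigl(1-\alpha-m^{-\epsilon^2/16}\bigr)-km^{-\epsilon/2}=(1-\alpha-o(1))k .
$$

**Step 3: Removing the conditioning.** Let $\mathbb Q_i=\mathbb Q(\cdot\mid\omega_i=0)$ and $q=(\epsilon/L)^{m-1}$. The density of $\bar{\mathbb Q}_i$ with respect to $\mathbb Q_i$ is $B/(Rq)$, where $B$ counts the blocks of $\mathcal A_a$ through $i$ whose other labels all equal $a$. By (T1), $B$ is binomial with parameters $R$ and $q$ under $\mathbb Q_i$. The total variation distance between the two laws is thus at most $(Rq)^{-1/2}$, which tends to zero by (3). Since $\mathbb Q\ge(1-\epsilon)\mathbb Q_i$, we obtain, for every $a$,
$$
\mathbb E_{\mathbb Q}\sum_iD_{i,a}\ge(1-\epsilon)^2(1-\alpha-o(1))\,k\log m .
$$

By (1), $\sum_a\lambda_a\sum_iD_{i,a}\le\delta^2N/(2\kappa'\sigma^2)$ on every sample path. Take expectations and use $\sup_\beta\mathbb E_\beta N\ge\mathbb E_{\mathbb Q}N$. Letting $k\to\infty$ and then $\epsilon\to0$ proves the theorem. ∎

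To verify Remark 3, apply Step 1 with all $b_i=0$, $L=1$, $\theta_1=(1,0,\dots,0)^\top$, and $A=[k]$. Then $D_{i,1}$ is $\delta^2/(2\sigma^2)$ times the sample size of alternative $i$, so its law does not depend on $\beta$. Summing (EC.4) over $i$, with $m=k$, gives the claim.

## EC.6. Proof of Theorem 4

In both cases we construct $(1-o(1))k$ alternatives. The remaining ones belong to no block and receive intercepts so negative that they are never maximizers.

### EC.6.1. The Case $d\ge5$

**The blocks.** Put $m=\lfloor\log k/\log\log k\rfloor$, $K=\lfloor k^{1/L}/m\rfloor$, and $R=\lfloor\sqrt K\rfloor$. Consider the planar set
$$
P=\{(my+s,\ s):y\in[K],\ s\in[m]\}.
$$
Its points $(t,s)$ have distinct first coordinates. By a *line* we mean one of the sets
$$
\{(m(y_0+ns)+s,\ s):s\in[m]\},\qquad n\in[R],\quad y_0\in\{0,\dots,K-Rm\}.
$$
Each is the intersection of $P$ with a straight line $s=\rho t+\eta$ of slope $\rho>0$. Two lines share at most one point. Every point lies on at most $R$ lines, and on exactly $R$ if $Rm\le y\le K-Rm$.

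In a product $P^a$, a *block of type* $a'\le a$ is obtained by letting coordinate $a'$ range over a line and fixing the other coordinates. Our alternatives are the elements of $P^L$, and $\mathcal A_a$ consists of the blocks of type $a$. Let $J$ contain the alternatives whose coordinates all satisfy $Rm\le y\le K-Rm$. Then (T1), (T2), and (3) hold, and $\log m\sim\log\log k$. It remains to establish (T3).

**Coordinates.** Let $H$ define the section in Lemma 1(iii), and put $H_1=\{u\in H:u_1=1\}$. Choose $e\notin H$ with first coordinate zero, and write $x=u+ve$ with $u\in H$ and $v\in\mathbb R$.

Since $z_a$ is a vertex, there is a nonzero linear function $w_a$ on $H$ that vanishes at $z_a$ and is positive at every other $z_{a'}$. Choose small closed balls $B_a\subset H_1$ centered at $z_a$, and a number $\bar v>0$, such that:

- $w_a>0$ on $B_{a'}$ whenever $a'\ne a$;
- every $x\in B_a+[-\bar v,\bar v]e$ belongs to $\Theta$ and satisfies $x^\top\theta_a\ge1$.

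**Induction hypothesis.** For $a=0,\dots,L$, we construct linear functions $f_j(u,v)$, indexed by $j\in P^a$, with two properties.

**(I)** Each block of type $a'\le a$ is exactly the set of maximizers of $j\mapsto f_j(u,v)$ at some point of $B_{a'}\times\mathbb R$, called its *witness*.

**(II)** For each $j$, there is a linear function $v_j$ on $H$ such that $j$ is the unique maximizer at $(u,v_j(u))$ for all $u\in\bigcup_{a'>a}B_{a'}$.

Replacing every $f_j(u,v)$ by $f_j(u,v/\tau')$ multiplies the functions $v_j$ and the $v$-coordinates of the witnesses by $\tau'$. We may therefore make all of them as small as we like. We call this *rescaling*.

For $a=0$, take the single function $0$, with $v_j=0$.

**The functions for a new factor.** Suppose the construction is done for $a-1$, and write $w=w_a$. The linear functions on $H$ vanishing at $z_a$ form a space of dimension $d-2\ge3$. Choose $w',w''$ in this space so that $w,w',w''$ are independent. The map $(w,w',w''):H_1\to\mathbb R^3$ then has an affine right inverse $\pi$ with $\pi(0)=z_a$.

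For $p=(t,s)\in P$ and a large number $\Lambda$, define the linear functions
$$
\begin{aligned}
G_p(u,v)&=vt-\Lambda^2w(u)t^2+\Lambda w'(u)ts+\Lambda w''(u)s-u_1s^2,\\
h_p(u,v)&=v-2\Lambda^2w(u)t+\Lambda w'(u)s .
\end{aligned}
$$
They have two properties when $\Lambda$ is large enough.

**(A)** *If $u\in B_{a'}$ with $a'\ne a$, and $|h_p(u,v)|\le1$, then $p$ is the unique maximizer of $G$, by a uniform positive margin.* Indeed, $v=2\Lambda^2w(u)t+O(\Lambda)$. For $p'=(t',s')\ne p$, this gives, uniformly,
$$
G_{p'}-G_p=-\Lambda^2w(u)(t'-t)^2+O(\Lambda).
$$
Here $t'\ne t$, and $w$ is bounded below by a positive number on $B_{a'}$.

**(B)** *There is $c_0\in(0,1]$ with the following property. For each line $\ell$ of slope $\rho$ and each $|c|\le c_0$, there is a point $(u_\ell(c),v_\ell(c))\in B_a\times\mathbb R$, continuous in $c$, at which the maximizers of $G$ are exactly $\ell$ and $h_p=-c\rho$ for all $p\in\ell$.* To see this, let $\ell$ have equation $s=\rho t+\eta$, and set
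$$
u_\ell(c)=\pi\left(\frac{\rho^2}{\Lambda^2},\frac{2\rho}{\Lambda},\frac{2\eta+c}{\Lambda}\right),\qquad v_\ell(c)=-2\rho\eta-c\rho .
$$
For large $\Lambda$, we have $u_\ell(c)\in B_a$ for all lines and all $|c|\le1$. With $\zeta_p=s-\rho t-\eta$, substitution gives
$$
G_p=-\zeta_p^2+c\zeta_p+\eta^2+c\eta,\qquad h_p=2\rho\zeta_p-c\rho .
$$
It suffices to take $c_0$ smaller than every nonzero $|\zeta_p|$, over all points and lines.

**The induction step.** Fix such a $\Lambda$. Rescale the old family so that its witnesses have $|v|\le1$, and so that $|v_j|\le\min\{1,c_0\rho\}$ on all the balls, for every $j$ and every slope $\rho$. For $(j,p)\in P^{a-1}\times P$, define
$$
f_{j,p}(u,v)=G_p(u,v)+\tau f_j\bigl(u,h_p(u,v)\bigr).
$$
These functions are linear. The points used below lie in a bounded set, and at each of them $h_p$ takes the same value on all maximizers of $G$. By (A) and (B), the other elements of $P$ trail by a uniform margin there. For small $\tau>0$, only pairs whose last coordinate maximizes $G$ can therefore be maximizers. There are three things to check.

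*Blocks of type $a'<a$.* Such a block is $A\times\{p\}$, where $A$ has an old witness $(u,v')$. Choose $v$ with $h_p(u,v)=v'$. By (A) and the old property (I), the maximizers at $(u,v)$ are exactly $A\times\{p\}$.

*Blocks of type $a$.* Such a block is $\{j\}\times\ell$. The continuous function $c\mapsto c\rho+v_j(u_\ell(c))$ is nonpositive at $-c_0$ and nonnegative at $c_0$. Take a zero $c$, and consider the point given by (B). The maximizers of $G$ there are $\ell$, and for every $p\in\ell$ the old functions are evaluated at the same point $(u,v_j(u))$, with $u=u_\ell(c)\in B_a$. By the old property (II), the maximizers are exactly $\{j\}\times\ell$.

*Property (II).* Set $v_{j,p}(u)=v_j(u)+2\Lambda^2w(u)t-\Lambda w'(u)s$. Then $h_p(u,v_{j,p}(u))=v_j(u)$, and the claim follows from (A) and the old property (II).

This completes the induction. After step $L$, rescale so that all witnesses have $|v|\le\bar v$, and define $b_j$ by $f_j(u,v)=(u+ve)^\top b_j$. Property (I) is then (T3).

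### EC.6.2. The Case $d=4$

We use the following consequence of Ziegler (2004, Theorem 1.1); see also Sanyal and Ziegler (2010). *For even $R\ge4$ and $m\ge2$, there is a four-dimensional convex polytope $Q$ whose vertices can be labeled by $[R]^m$ so that every axis-parallel line of $[R]^m$ is the vertex set of a two-dimensional face.*

Take $m=\lfloor\sqrt{\log k}/\log\log k\rfloor$, and let $R$ be the largest even integer with $mR^{m-1}\le k$. The alternatives in $J$ are these $mR^{m-1}$ faces. Each vertex defines a block, consisting of the $m$ such faces through it. Each alternative lies in exactly $R$ blocks, and two blocks share at most one alternative. Moreover, $\log R\sim(\log k)/m$ and
$$
|J|/k\ge\bigl(R/(R+2)\bigr)^{m-1}\to1 .
$$
So (T1), (T2), and (3) hold, with $\log m\sim\frac12\log\log k$.

For each $i\in J$, choose an affine function $\psi_i\ge0$ on $Q$ whose zero set in $Q$ is face $i$. All $\psi_i$ are positive at a relative interior point of a facet, and hence at some nearby point outside $Q$. Translate that point to the origin and normalize, so that $\psi_i(q)=1-q^\top b_i$. At each vertex $q$, the maximizers of $q^\top b_i$ are then exactly the faces through $q$.

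Since $0\notin Q$, some linear function is positive on $Q$. After a linear change of coordinates, with the dual change applied to the $b_i$, this function is the first coordinate. Replace each vertex $q$ by $q/q_1$, which preserves its maximizers. A further linear change that fixes the first coordinate contracts and translates these finitely many points into $\Theta$. They all satisfy $x^\top\theta_1=1$, so (T3) holds. ∎

## EC.7. Proof of Theorem 1

The upper bounds follow from Theorem 2, with $\epsilon\to0$ in parts (ii) and (iii). The lower bound in (iii) follows from Lemma 1(iii), Theorem 3, and Theorem 4(i), with $\kappa'\uparrow\kappa$. The lower bound in (ii) follows from Theorem 3 and Theorem 4(ii), where (1) holds with $\kappa'=1$.

For the lower bound in (i), fix $x$ and consider the event that alternative $i$ is never sampled and $\hat i(x)\ne i$. Its probability is the same under $\beta=0$ as when $\mu_i\equiv\delta$ and all other means vanish. By validity, this probability is at most $\alpha$. Under $\beta=0$, alternative $i$ is therefore sampled with probability at least $1-\alpha-\mathbb P_0\{\hat i(x)=i\}$. Summing over $i$ gives $\mathbb E_0N\ge(1-\alpha)k-1$. ∎
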